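\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\vp}{\varphi}
\newcommand{\ov}{\overline}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bk}{\mathbf k}
\newcommand{\bd}{\mathbf d}
\newcommand{\bq}{\mathbf q}
\newcommand{\ff}{\mathbf f}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\uad}{\mathcal U_{\rm ad}}
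\newcommand{\CQ}{C^0(\overline Q)}

\title{A short proof of differentiability and sparsity\\ in the optimal control of a relaxed phase field\\ system for tumor growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sprekels and Tr\"oltzsch studied the sparse optimal control of a phase field model for tumor growth with chemotaxis, two positive relaxation parameters, and a possibly singular potential. They showed that the control-to-state operator is twice continuously differentiable, derived first-order conditions, and characterized the times at which an optimal control vanishes. We give a short, self-contained proof of these results in the same spaces and under the same assumptions. In particular, the domain is smooth, bounded and three-dimensional, the potential is $C^5$ and the interpolation function is $C^3$, the initial data are in $H^2$ with the phase separated from the singular values, and, for sparsity, zero lies strictly between the control bounds. We treat the coupling derivatives as part of a linear system with constant coefficients, which is solved by Fourier series. One estimate for this system then serves for the state equation, its linearization, and the adjoint equation. The control-to-state operator turns out to be three times continuously differentiable.

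\medskip\noindent
{\bf Key words:} sparse optimal control, tumor growth, singular potentials, Duhamel's formula, optimality conditions
\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded domain $\Omega\subset\R^3$ with smooth boundary $\Gamma$ and outward normal derivative $\dn$. We write $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$, $\Sigma:=\Gamma\times(0,T)$, and $\cU:=L^\infty(Q)^2$. This note concerns the following problem from Sprekels and Tr\"oltzsch \cite{ST}.

\medskip\noindent
$(\mathcal{CP})$\quad Among the controls $\bu=(u_1,u_2)$ in a box $\uad\subset\cU$, minimize
\begin{equation}\label{cost}
\frac{\beta_1}2\int_Q|\vp-\widehat\vp_Q|^2+\frac{\beta_2}2\int_\Omega|\vp(T)-\widehat\vp_\Omega|^2+\frac\nu2\int_Q|\bu|^2+\kappa\,g(\bu),
\end{equation}
where $(\mu,\vp,\sigma)$ solves the state system
\begin{align}
&\alpha\dt\mu+\dt\vp-\Delta\mu=(P\sigma-A-u_1)h(\vp)&&\text{in }Q,\label{ss1}\\
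&\beta\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{ss2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp+B(\sigma_s-\sigma)-E\sigma h(\vp)+u_2&&\text{in }Q,\label{ss3}\\
&\dn\mu=\dn\vp=\dn\sigma=0&&\text{on }\Sigma,\label{ss4}\\
&(\mu,\vp,\sigma)(0)=(\mu_0,\vp_0,\sigma_0)&&\text{in }\Omega.\label{ss5}
\end{align}
The system is a relaxed, velocity-free variant of the model in \cite{GLSS}. Here $\vp$ is the tumor fraction, $\mu$ its chemical potential, and $\sigma$ a nutrient concentration. The controls represent drugs or nutrient supply. The potential may be singular, the main example being $F(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-kr^2$. The convex functional $g$ promotes sparsity. For sparsity in time, one takes
\begin{equation}\label{gT}
g(\bu)=g_T(u_1)+g_T(u_2),\qquad g_T(u):=\int_0^T\|u(t)\|_{L^2(\Omega)}\,dt .
\end{equation}

Three theorems are proved in \cite{ST} (we use the numbering of the arXiv version). Theorem~2.5, which takes most of the work, states that the control-to-state operator is of class $C^2$ with values in the space $\cY$ defined below. Theorem~3.3 gives first-order necessary conditions. Theorem~4.2 characterizes sparsity in time when zero lies strictly between the control bounds. Under the assumptions of \cite{ST}, listed in Section~2, these results are contained in our Theorems~\ref{T:diff}, \ref{T:opt} and~\ref{T:sparse}.

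The differentiability proof in \cite{ST} treats the linearized system by a Faedo--Galerkin scheme, a sequence of energy estimates, and three applications of a regularity theorem for parabolic equations with sources in $L^{10/3}(Q)$. It then estimates Taylor remainders in $H^1(0,T;L^2(\Omega))$ in order to apply the implicit function theorem in $\cY$. The well-posedness of the state and adjoint systems and the formula for the gradient are imported from Colli, Signori and Sprekels \cite{CSS1}. The method was adapted to a related tumor model in \cite{CSS2}; see \cite{ST2,CST} for later work on sparse controls. Galerkin approximation and energy estimates are also the tools of the recent paper \cite{CRS} on a hyperbolic relaxation, a model not covered here.

Two observations shorten the argument. First, the terms $\dt\vp$ in \eqref{ss1} and $\chi\Delta\vp$ in \eqref{ss3} need not be estimated as sources. They belong to a principal part with constant coefficients, whose solution operator maps $L^2(\Omega)$ to $L^\infty(\Omega)$ with norm $O(t^{-3/4})$. This singularity is integrable, so the state system becomes a Volterra equation for continuous functions, and its linearization is inverted by a Neumann series. Second, it suffices to apply the implicit function theorem in $\CQ^3$. Differentiability in the stronger norm of $\cY$ then follows by composition with bounded linear and bilinear maps. The same linear estimate also gives short proofs of the facts we need about the state and adjoint systems. Thus no result of \cite{ST} or \cite{CSS1} is used.

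The individual tools are classical. Duhamel's formula with a weakly singular kernel is the standard route to smooth dependence for semilinear equations \cite[Ch.~3]{Henry}. The spectral condition on the diffusion matrix is a case of Amann's normal ellipticity \cite{Amann}, and exponentially weighted norms go back to Bielecki \cite{Bie}. Deriving separation from a maximum principle is common in phase field theory. From \cite{ST} we keep the idea of applying the implicit function theorem to a fixed point equation, and the derivation of the multiplier, for which see also \cite{CRT}. Following Stadler's work on $L^1$ costs \cite{Stadler}, the criterion for directional sparsity was found in \cite{HSW} and extended to semilinear parabolic problems in \cite{CHW}. Our contribution is the shorter route through the analysis of \eqref{ss1}--\eqref{ss5}.

Section~2 treats the state system, Section~3 the optimality conditions, and Section~4 sparsity.

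We write $\|\cdot\|_p$ for $L^p$ norms and $\mathbb P_{[a,b]}$ for the projection of $\R$ onto $[a,b]$, and put
\begin{gather*}
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W_0:=\{v\in H^2(\Omega):\dn v=0\},\\
\cW:=H^1(0,T;V^*)\cap L^2(0,T;V).
\end{gather*}
Besides the contraction principle, the implicit function theorem and the sum rule for subdifferentials, we use three textbook facts.
\begin{itemize}
\item $H$ has an orthonormal basis $(e_j)\subset W_0$ with $e_j-\Delta e_j=\rho_je_j$ and $\rho_j\ge1$. For $s=-1,0,1,2$, the expression $(\sum_j\rho_j^s|v_j|^2)^{1/2}$ in the Fourier coefficients $v_j$ characterizes $V^*,H,V,W_0$, respectively, and is an equivalent norm there.
\item The embeddings $\cW\subset C^0([0,T];H)$ and $H^1(0,T;H)\cap L^2(0,T;W_0)\subset C^0([0,T];V)$ are continuous, and integration by parts in time is valid in $\cW$; see \cite{LM}.
\item $H^2(\Omega)\subset C^0(\ov\Omega)$, and Agmon's inequality $\|v\|_\infty\le C\|v\|_2^{1/4}\|v\|_{H^2(\Omega)}^{3/4}$ holds; see \cite{Agmon}.
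\end{itemize}

\section{Setting and analysis of the state system}

The following hypotheses are those of \cite{ST}.
\begin{description}
\item[(F1)] $F=F_1+F_2$, with $F_1:\R\to[0,+\infty]$ convex, lower semicontinuous, and $F_1(0)=0$.
\item[(F2)] $F_1$ is of class $C^5$ on an interval $(r_-,r_+)$, where $-\infty\le r_-<0<r_+\le+\infty$.
\item[(F3)] $F_2\in C^5(\R)$ has a Lipschitz continuous derivative.
\item[(F4)] $F'(r)\to\pm\infty$ as $r\to r_\pm$.
\item[(A1)] $\mu_0,\vp_0,\sigma_0\in W_0$ and $\vp_0(\ov\Omega)\subset(r_-,r_+)$.
\item[(A2)] $h\in C^3(\R)\cap W^{3,\infty}(\R)$, with $h>0$ on $(r_-,r_+)$.
\item[(A3)] $\alpha,\beta,\chi>0$ and $P,A,B,E,\sigma_s\ge0$ are constants.
\item[(A4)] $\beta_1,\beta_2\ge0$ and $\nu,\kappa>0$.
\item[(A5)] $\widehat\vp_Q\in L^2(Q)$ and $\widehat\vp_\Omega\in H$.
\item[(A6)] $\uad=\mathcal C_1\times\mathcal C_2$, where $\mathcal C_i=\{u\in L^\infty(Q):\underline u_i\le u\le\widehat u_i\text{ a.e.}\}$ with given $\underline u_i\le\widehat u_i$ in $L^\infty(Q)$.
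\end{description}
We also use the state spaces of \cite{ST}. Let
\begin{align*}
X&:=H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W_0)\cap\CQ,\\
\widetilde X&:=W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W_0)\cap\CQ\subset X.
\end{align*}
The Banach space $\cY$ consists of the triples $(\mu,\vp,\sigma)\in X\times\widetilde X\times X$ for which
\begin{equation}\label{res}
\alpha\dt\mu+\dt\vp-\Delta\mu,\qquad\beta\dt\vp-\Delta\vp-\mu,\qquad\dt\sigma-\Delta\sigma+\chi\Delta\vp
\end{equation}
belong to $L^\infty(Q)$. Its norm is that of $X\times\widetilde X\times X$ plus the $L^\infty(Q)$ norms of these three functions. By a \emph{solution} of the state system we mean a triple in $X^3$ that satisfies $r_-<\vp<r_+$ and \eqref{ss1}--\eqref{ss5} almost everywhere.

For the column vector $\by=(\mu,\vp,\sigma)$, equations \eqref{ss1}--\eqref{ss3} read $M\dt\by-N\Delta\by=\ff(\by,\bu)$, where
\begin{equation}\label{MN}
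M=\begin{pmatrix}\alpha&1&0\\0&\beta&0\\0&0&1\end{pmatrix},\quad
N=\begin{pmatrix}1&0&0\\0&1&0\\0&-\chi&1\end{pmatrix},\quad
\ff=\begin{pmatrix}(P\sigma-A-u_1)h(\vp)\\ \mu+\chi\sigma-F'(\vp)\\ B(\sigma_s-\sigma)-E\sigma h(\vp)+u_2\end{pmatrix}.
\end{equation}
The function $\ff$ is of class $C^3$ on $D\times\R^2$, where $D:=\R\times(r_-,r_+)\times\R$. Moreover,
\[
\det(N-sM)=(1-\alpha s)(1-\beta s)(1-s)
\]
has only positive roots. This is all that the linear theory requires.

We therefore begin with the problem
\begin{equation}\label{lin}
M\dt\by-N\Delta\by=\bw\ \text{ in }Q,\qquad\dn\by=0\ \text{ on }\Sigma,\qquad\by(0)=\by_0,
\end{equation}
for general $n\times n$ matrices. A \emph{weak solution} is a function $\by\in\cW^n$ with $\by(0)=\by_0$ such that $\langle M\dt\by,\bv\rangle+\int_\Omega\nabla(N\by):\nabla\bv=\int_\Omega\bw\cdot\bv$ for all $\bv\in V^n$, a.e.\ in $(0,T)$. For $\omega>0$, we equip $L^\infty(0,T;H)^n$ (if $p=2$) and $L^\infty(Q)^n$ (if $p=\infty$) with the equivalent norm
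\[
\|\bw\|_{p,\omega}:=\sup_{0<t\le T}\Big(e^{-\omega t}\operatorname*{ess\,sup}_{0<s<t}\|\bw(s)\|_p\Big)=\operatorname*{ess\,sup}_{0<t<T}e^{-\omega t}\|\bw(t)\|_p .
\]

\begin{lemma}\label{L:lin}
Let $M,N\in\R^{n\times n}$, with $M$ invertible and all roots of $\det(N-sM)$ real and positive. For $\by_0\in H^n$ and $\bw\in L^2(Q)^n$, problem \eqref{lin} has a unique weak solution, which we write as $\by=\cG\by_0+\cK\bw$. The linear map $(\by_0,\bw)\mapsto\by$ is bounded
\begin{enumerate}
\item[\rm(i)] from $H^n\times L^2(Q)^n$ into $\cW^n$,
\item[\rm(ii)] from $W_0^n\times L^\infty(0,T;H)^n$ into $X^n$,
\item[\rm(iii)] from $W_0^n\times H^1(0,T;H)^n$ into $\widetilde X^n$.
\end{enumerate}
Moreover, there is a constant $C_0=C_0(\Omega,T,M,N)$ such that
\begin{equation}\label{key}
\|\cK\bw\|_{p,\omega}\le C_0\,\omega^{-1/4}\|\bw\|_{p,\omega}\qquad\text{for }p\in\{2,\infty\}\text{ and all }\omega>0 .
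\end{equation}
\end{lemma}

\begin{proof}
(i) In Fourier coefficients, \eqref{lin} reads $M\by_j'+(\rho_j-1)N\by_j=\bw_j$, $\by_j(0)=\by_{0,j}$. This proves uniqueness and gives
\[
\by_j(t)=G_j(t)\by_{0,j}+\int_0^tG_j(s)M^{-1}\bw_j(t-s)\,ds,\qquad G_j(t):=e^{-t(\rho_j-1)M^{-1}N}.
\]
The eigenvalues of $M^{-1}N$ are positive. By the Jordan normal form, there are $c,C>0$ with
\begin{equation}\label{decay}
|G_j(t)|\le Ce^{-c\rho_jt}\qquad\text{for all }j\text{ and }0\le t\le T.
\end{equation}
Young's convolution inequality and the differential equation now yield
\begin{equation}\label{mode}
\rho_j^2\|\by_j\|_{L^2(0,T)}^2+\|\by_j'\|_{L^2(0,T)}^2\le C\big(\rho_j|\by_{0,j}|^2+\|\bw_j\|_{L^2(0,T)}^2\big).
\end{equation}
Divide by $\rho_j\ge1$ and sum over $j$. It follows that $\sum_j\by_je_j$ converges in $\cW^n$ to a weak solution, and that (i) holds.

(ii) Summing \eqref{mode} as it stands bounds $\by$ in $H^1(0,T;H)\cap L^2(0,T;W_0)$, hence also in $C^0([0,T];V)$. By \eqref{decay} and dominated convergence, $\cG$ maps $W_0^n$ boundedly into $C^0([0,T];W_0)^n\subset\CQ^n$. It remains to treat $\cK\bw$ in $\CQ^n$.

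Put $G(s)\bv:=\sum_jG_j(s)\bv_je_j$. By \eqref{decay}, $\|G(s)\bv\|_2\le C\|\bv\|_2$ and $\|G(s)\bv\|_{W_0}\le Cs^{-1}\|\bv\|_2$. Agmon's inequality therefore gives
\begin{equation}\label{smooth}
\|G(s)\bv\|_\infty\le Cs^{-3/4}\|\bv\|_2\qquad(0<s\le T).
\end{equation}
Extend $\bw$ by zero outside $(0,T)$, so that $\cK\bw(t)=\int_0^TG(s)M^{-1}\bw(t-s)\,ds$. For $\delta>0$, the integral over $(\delta,T)$ belongs to $C^0([0,T];W_0)^n$, because translations are continuous in $L^1(\R;H)$. By \eqref{smooth}, it converges to $\cK\bw$ uniformly on $\ov Q$ as $\delta\to0$. Thus $\cK\bw\in\CQ^n$, and
\[
e^{-\omega t}\|\cK\bw(t)\|_\infty\le C\|\bw\|_{2,\omega}\int_0^\infty s^{-3/4}e^{-\omega s}\,ds=C'\omega^{-1/4}\|\bw\|_{2,\omega}.
\]
This proves (ii). Since $\|\cdot\|_2\le|\Omega|^{1/2}\|\cdot\|_\infty$, it also proves both cases of \eqref{key}.

(iii) Differentiating the equations for $\by_j$ shows that $\dt\by$ is the weak solution with source $\dt\bw$ and initial value $M^{-1}(N\Delta\by_0+\bw(0))\in H^n$. By (i), the data bound $\dt\by$ in $C^0([0,T];H)\cap L^2(0,T;V)$. Hence they bound $\Delta\by=N^{-1}(M\dt\by-\bw)$ in $C^0([0,T];H)$, and $\by$ in $C^0([0,T];W_0)\subset\CQ$.
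\end{proof}

The singularity of the potential is handled by the following form of the maximum principle.

\begin{lemma}\label{L:max}
Let $\beta>0$, let $\gamma$ be continuous and nondecreasing on an open interval $J$, and let $w\in L^\infty(Q)$. Suppose that $\vp\in X$ satisfies $\vp\in J$ and $\beta\dt\vp-\Delta\vp+\gamma(\vp)=w$ a.e.\ in $Q$, and that $\vp(0)$ maps $\ov\Omega$ into $J$. Then
\[
\|\gamma(\vp)\|_{L^\infty(Q_t)}\le\max\big\{\|\gamma(\vp(0))\|_\infty,\ \|w\|_{L^\infty(Q_t)}\big\}\qquad(0<t\le T).
\]
\end{lemma}

\begin{proof}
Call the right-hand side $m$. We show that $\gamma(\vp)\le m$ in $Q_t$; the lower bound is symmetric. We may assume that $\gamma$ exceeds $m$ somewhere. Then there is a largest $b\in J$ with $\gamma(b)=m$, and $\vp(0)\le b$. Testing the equation with $(\vp-b)^+$ gives, for $s\le t$,
\[
\frac\beta2\|(\vp(s)-b)^+\|_2^2\le\int_{Q_s}(w-\gamma(\vp))(\vp-b)^+\le0 .
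\]
Hence $\vp\le b$ in $Q_t$.
\end{proof}

For the rest of this section, $M,N$ are as in \eqref{MN} and $\by_0:=(\mu_0,\vp_0,\sigma_0)$. The next theorem supplies existence, uniqueness and separation, which were first established in \cite[Thm.~2.2]{CSS1}.

\begin{theorem}\label{T:state}
Assume {\bf(F1)}--{\bf(F4)} and {\bf(A1)}--{\bf(A3)}. For each $\bu\in\cU$, the state system has exactly one solution $\by=:\cS(\bu)$. For each $R>0$, the solutions with $\|\bu\|_\infty\le R$ take their values in a common compact subset of $D$.
\end{theorem}

\begin{proof}
Consider a box $[-m,m]\times[r_*,r^*]\times[-m,m]\subset D$ such that $[r_*,r^*]$ contains $0$ and $\vp_0(\ov\Omega)$. Let $\Pi$ be the projection of $\R^3$ onto this box, and note that $|\Pi\by|\le|\by|$. The function $\by\mapsto\ff(\Pi\by,\bu)$ is globally Lipschitz, uniformly for $|\bu|\le R$. By \eqref{key}, the right-hand side of
\begin{equation}\label{trunc}
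\by=\cG\by_0+\cK\ff(\Pi\by,\bu)
\end{equation}
is a contraction of $(\CQ^3,\|\cdot\|_{\infty,\omega})$ for large $\omega$. So \eqref{trunc} has a unique solution, and it lies in $X^3$ by Lemma~\ref{L:lin}(ii).

\smallskip\noindent{\sc Existence.}
We show that $\Pi\by=\by$ if the box is large. The constants $C_1,C_2$ below depend on $R$ and the data, but not on the box. With $\Pi\by=(\tilde\mu,\tilde\vp,\tilde\sigma)$, we have
\[
\beta\dt\vp-\Delta\vp+F_1'(\tilde\vp)=\tilde\mu+\chi\tilde\sigma-F_2'(\tilde\vp).
\]
Apply Lemma~\ref{L:max} with $\gamma=F_1'\circ\mathbb P_{[r_*,r^*]}$ on $J=\R$, noting that $\gamma(\vp_0)=F_1'(\vp_0)$. Since $F_2'$ grows at most linearly and $h$ is bounded, we obtain
\begin{equation}\label{growth}
\|\ff(\Pi\by,\bu)\|_{L^\infty(Q_t)}\le C_1\big(1+\|\by\|_{L^\infty(Q_t)}\big)\qquad(0<t\le T).
\end{equation}
Hence, by \eqref{key}, for every $\omega>0$,
\[
\|\by\|_{\infty,\omega}\le\|\cG\by_0\|_\infty+C_0C_1\omega^{-1/4}\big(1+\|\by\|_{\infty,\omega}\big).
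\]
The choice $\omega=(2C_0C_1)^4$ bounds $\by$ independently of the box. Together with the second component of \eqref{growth}, this gives $|\by|+|F'(\tilde\vp)|\le C_2$ on $\ov Q$. By {\bf(F4)}, we can choose the box so that $m$, $|F'(r_*)|$ and $|F'(r^*)|$ all exceed $C_2$. Then $\tilde\vp$ never equals $r_*$ or $r^*$, and so $\Pi\by=\by$. Thus $\by$ is a solution, with values in a box that depends only on $R$ and the data.

\smallskip\noindent{\sc Uniqueness.}
For any solution, Lemma~\ref{L:max} with $\gamma=F_1'$ on $J=(r_-,r_+)$ shows that $F'(\vp)$ is bounded. By {\bf(F4)}, $\vp$ stays in a compact subset of $(r_-,r_+)$. Any two solutions therefore satisfy \eqref{trunc} for a common box, and they coincide.
\end{proof}

Given $\ov\bu\in\cU$ and $\ov\by=(\ov\mu,\ov\vp,\ov\sigma)=\cS(\ov\bu)$, the Jacobian
\[
\ba:=D_\by\ff(\ov\by,\ov\bu)=\begin{pmatrix}0&(P\ov\sigma-A-\ov u_1)h'(\ov\vp)&Ph(\ov\vp)\\1&-F''(\ov\vp)&\chi\\0&-E\ov\sigma h'(\ov\vp)&-B-Eh(\ov\vp)\end{pmatrix}
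\]
belongs to $L^\infty(Q)^{3\times3}$ by Theorem~\ref{T:state}. We can now prove the differentiability theorem.

\begin{theorem}\label{T:diff}
Assume {\bf(F1)}--{\bf(F4)} and {\bf(A1)}--{\bf(A3)}. Then $\cS$ maps $\cU$ into $\cY$ and is three times continuously Fr\'echet differentiable between these spaces. For $\ov\bu,\bk\in\cU$, the derivative $\bz=D\cS(\ov\bu)\bk$ is the unique solution in $\cY$ of the linearized system
\begin{equation}\label{linearized}
M\dt\bz-N\Delta\bz=\ba\bz+(-k_1h(\ov\vp),0,k_2)\ \text{ in }Q,\qquad\dn\bz=0\ \text{ on }\Sigma,\qquad\bz(0)=0 .
\end{equation}
\end{theorem}

\begin{proof}
{\sc First step: the supremum norm.}
The set $\mathcal O:=\{\by\in\CQ^3:\by(\ov Q)\subset D\}$ is open. The maps $(\by,\bu)\mapsto\ff(\by,\bu)$ and $(\by,\bu)\mapsto F''(\vp)$ are of class $C^3$ from $\mathcal O\times\cU$ into $L^\infty(Q)^3$ and $L^\infty(Q)$, respectively. This follows from Taylor's formula, since the derivatives of $\ff$ and $F''$ up to order three are uniformly continuous on compact sets.

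By Lemma~\ref{L:lin} and Theorem~\ref{T:state}, $\cS(\bu)$ is the only $\by\in\mathcal O$ with
\begin{equation}\label{fix}
\by-\cG\by_0-\cK\ff(\by,\bu)=0 .
\end{equation}
The left-hand side is a $C^3$ map from $\mathcal O\times\cU$ into $\CQ^3$. Its derivative with respect to $\by$ at $(\ov\by,\ov\bu)$ is $I-\cK\ba$, where $\cK\ba$ denotes the operator $\bz\mapsto\cK(\ba\bz)$. By \eqref{key}, $\cK\ba$ has norm at most $1/2$ with respect to $\|\cdot\|_{\infty,\omega}$ for large $\omega$. So $I-\cK\ba$ is invertible. The implicit function theorem shows that $\cS:\cU\to\CQ^3$ is of class $C^3$, and that $D\cS(\ov\bu)\bk$ is the unique solution in $\CQ^3$ of
\[
(I-\cK\ba)\bz=\cK(-k_1h(\ov\vp),0,k_2).
\]
By Lemma~\ref{L:lin}, this equation says exactly that $\bz\in X^3$ solves \eqref{linearized}.

\smallskip\noindent{\sc Second step: the norm of $\cY$.}
Regard $(\mu,\vp,\sigma)=\cS(\bu)$ and $(f_1,f_2,f_3)=\ff(\cS(\bu),\bu)$ as functions of $\bu$. By the first step, $f_1,f_2,f_3$ and $F''(\vp)$ are $C^3$ with values in $L^\infty(Q)$. By \eqref{fix} and Lemma~\ref{L:lin}(ii), $\cS$ is therefore $C^3$ with values in $X^3$.

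Since $\vp\in H^1(Q)$ takes its values in a compact subset of $(r_-,r_+)$, the Sobolev chain rule gives
\[
\dt f_2=\dt\mu+\chi\dt\sigma-F''(\vp)\,\dt\vp .
\]
Multiplication $L^\infty(Q)\times L^2(Q)\to L^2(Q)$ is bounded and bilinear, so $f_2$ is $C^3$ with values in $H^1(0,T;H)$. Lemma~\ref{L:lin}(iii), applied to the scalar equation $\beta\dt\vp-\Delta\vp=f_2$, shows that $\vp$ is $C^3$ with values in $\widetilde X$.

Finally, the three functions \eqref{res} equal $f_1$, $f_2-\mu$ and $f_3$, which are $C^3$ with values in $L^\infty(Q)$. By the definition of its norm, $\cY$ is isomorphic to a closed subspace of $X\times\widetilde X\times X\times L^\infty(Q)^3$, and we have shown that all six components of $\cS$ are $C^3$. Hence $\cS\in C^3(\cU;\cY)$.
\end{proof}

\section{First-order optimality conditions}

Let $\ov\bu\in\uad$, with $\ov\by$ and $\ba$ as above. Put
\[
\bq:=\big(0,\ \beta_1(\ov\vp-\widehat\vp_Q),\ 0\big),\qquad\bpsi_T:=\big(0,\ \beta^{-1}\beta_2(\ov\vp(T)-\widehat\vp_\Omega),\ 0\big).
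\]
In matrix form, the adjoint system of \cite{CSS1,ST} for $\bpsi=(\psi_1,\psi_2,\psi_3)$ is
\begin{equation}\label{adj}
-M^\top\dt\bpsi-N^\top\Delta\bpsi=\ba^\top\bpsi+\bq\ \text{ in }Q,\qquad\dn\bpsi=0\ \text{ on }\Sigma,\qquad\bpsi(T)=\bpsi_T .
\end{equation}

\begin{lemma}\label{L:adj}
Assume {\bf(F1)}--{\bf(F4)} and {\bf(A1)}--{\bf(A6)}. Then \eqref{adj} has a unique weak solution $\bpsi\in\cW^3$. Its components $\psi_1,\psi_3$ are bounded in $X$ by a constant independent of $\ov\bu\in\uad$ and of $\kappa$.
\end{lemma}

\begin{proof}
Reverse time, keeping the names of all functions. The matrices $M^\top,N^\top$ satisfy the hypothesis of Lemma~\ref{L:lin}; let $\cG',\cK'$ be the associated operators. By part (i) of that lemma, the weak solutions are exactly the solutions in $L^\infty(0,T;H)^3$ of
\[
\bpsi=\cG'\bpsi_T+\cK'\bq+\cK'(\ba^\top\bpsi).
\]
By Theorem~\ref{T:state}, the norms $\|\ba\|_\infty$, $\|\bq\|_2$ and $\|\bpsi_T\|_2$ are bounded uniformly over $\uad$. By \eqref{key} with $p=2$, one value of $\omega$ makes the right-hand side a contraction with constant $1/2$ for all $\ov\bu\in\uad$. This gives existence, uniqueness, and a uniform bound in $L^\infty(0,T;H)^3$.

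The first and third rows of the time-reversed system are scalar heat equations for $\psi_1$ and $\psi_3$, with zero initial values and sources bounded in $L^\infty(0,T;H)$. Lemma~\ref{L:lin}(ii) gives the bound in $X$. The parameter $\kappa$ does not occur in \eqref{adj}.
\end{proof}

We set
\[
\bd=(d_1,d_2):=\big(-h(\ov\vp)\psi_1,\ \psi_3\big).
\]
Subdifferentials are taken in $L^2$. Local optimality refers to the norm of $\cU$, so it includes global optimality and local optimality in any $L^p$ norm. The next theorem applies to \eqref{gT} and to all the other sparsity functionals considered in \cite{ST}.

\begin{theorem}[Necessary optimality condition]\label{T:opt}
Assume {\bf(F1)}--{\bf(F4)} and {\bf(A1)}--{\bf(A6)}, and let $g:L^2(Q)^2\to\R$ be convex and continuous. If $\ov\bu$ is locally optimal for $(\mathcal{CP})$, then there is $\bl\in\partial g(\ov\bu)$ with
\begin{equation}\label{vi}
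\int_Q(\bd+\kappa\bl+\nu\ov\bu)\cdot(\bu-\ov\bu)\ge0\qquad\forall\,\bu\in\uad .
\end{equation}
\end{theorem}

\begin{proof}
Write the cost \eqref{cost}, evaluated at the state $\cS(\bu)$, as $\mathcal J_1(\bu)+\kappa g(\bu)$. By Theorem~\ref{T:diff}, $\mathcal J_1$ is differentiable on $\cU$. Let $\bk\in\cU$ and $\bz=D\cS(\ov\bu)\bk$. The chain rule gives the first equality below. The second follows by testing \eqref{adj} with $\bz$ and integrating by parts, and the third is \eqref{linearized}:
\begin{align*}
D\mathcal J_1(\ov\bu)\bk-\nu\int_Q\ov\bu\cdot\bk&=\int_Q\bq\cdot\bz+\int_\Omega M^\top\bpsi_T\cdot\bz(T)\\
&=\int_Q\bpsi\cdot(M\dt\bz-N\Delta\bz-\ba\bz)=\int_Q\bd\cdot\bk .
\end{align*}
For $\bu\in\uad$, compare the costs of $\ov\bu$ and $\ov\bu+s(\bu-\ov\bu)$, use the convexity of $g$, divide by $s$, and let $s\searrow0$. This gives
\[
\int_Q(\bd+\nu\ov\bu)\cdot(\bu-\ov\bu)+\kappa\big(g(\bu)-g(\ov\bu)\big)\ge0 .
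\]
Thus $-(\bd+\nu\ov\bu)\in\partial(\kappa g+I_{\uad})(\ov\bu)$, where $I_{\uad}$ is the indicator function of $\uad$. Since $g$ is finite and continuous, the sum rule \cite[Ch.~I, Prop.~5.6]{ET} identifies this set with $\kappa\,\partial g(\ov\bu)+\partial I_{\uad}(\ov\bu)$. This is \eqref{vi}.
\end{proof}

\section{Sparsity of the optimal controls}

\subsection{Preliminaries}

The following criterion is known from \cite{HSW,CHW}; compare \cite[Lem.~4.1]{ST}.

\begin{lemma}\label{L:sparse}
Let $\underline u,\widehat u\in L^\infty(Q)$ satisfy $\underline u<0<\widehat u$ a.e., and put $\mathcal C:=\{v\in L^2(Q):\underline u\le v\le\widehat u\}$. Let $\kappa,\nu>0$, $d\in L^2(Q)$, $u\in\mathcal C$ and $\lambda\in\partial g_T(u)$ satisfy $\int_Q(d+\kappa\lambda+\nu u)(v-u)\ge0$ for all $v\in\mathcal C$. Then
\begin{equation}\label{proj}
u=\mathbb P_{[\underline u,\widehat u]}\big(-\nu^{-1}(d+\kappa\lambda)\big)\quad\text{a.e.\ in }Q,
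\end{equation}
and, for a.e.\ $t\in(0,T)$,
\begin{gather}
\|\lambda(t)\|_2\le1,\qquad\lambda(t)=u(t)/\|u(t)\|_2\ \text{ if }u(t)\ne0,\label{sub}\\
u(t)=0\iff\|d(t)\|_2\le\kappa .\label{equiv}
\end{gather}
\end{lemma}

\begin{proof}
The variational inequality says that $u$ is the $L^2(Q)$ projection of $-\nu^{-1}(d+\kappa\lambda)$ onto $\mathcal C$. This projection acts pointwise, which gives \eqref{proj}.

Since $g_T$ is a norm, the subgradient inequality at the points $u+v$ and $0$ yields $\int_Q\lambda v\le g_T(v)$ for all $v\in L^2(Q)$, and $\int_Q\lambda u\ge g_T(u)$. Take $v(t)=\lambda(t)$ where $\|\lambda(t)\|_2>1$, and $v(t)=0$ elsewhere. The first inequality then shows that $\|\lambda(t)\|_2\le1$ a.e. The second now forces $\int_\Omega\lambda(t)u(t)=\|u(t)\|_2$ a.e., and \eqref{sub} follows from the equality case of the Cauchy--Schwarz inequality.

If $u(t)=0$, then \eqref{proj} and $\underline u<0<\widehat u$ give $d(t)=-\kappa\lambda(t)$, so $\|d(t)\|_2\le\kappa$. For the converse, note that the projection $\mathbb P$ onto an interval containing $0$ satisfies $\mathbb P(s)^2\le s\,\mathbb P(s)$. Hence $\nu u^2\le-(d+\kappa\lambda)u$, and integration over $\Omega$ gives
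\[
\nu\|u(t)\|_2^2+\kappa\|u(t)\|_2\le\|d(t)\|_2\,\|u(t)\|_2 .
\]
So $u(t)\ne0$ implies $\|d(t)\|_2>\kappa$.
\end{proof}

\subsection{Directional sparsity in time}

\begin{theorem}[Directional sparsity in time]\label{T:sparse}
Assume {\bf(F1)}--{\bf(F4)}, {\bf(A1)}--{\bf(A6)}, and $\underline u_i<0<\widehat u_i$ a.e.\ in $Q$ for $i=1,2$. Let $\ov\bu$ be locally optimal for $(\mathcal{CP})$ with $g$ given by \eqref{gT}, and let $(\ov\mu,\ov\vp,\ov\sigma)$ and $\bpsi$ be its state and adjoint state. Then there are $\lambda_1,\lambda_2\in L^\infty(0,T;H)$ such that, for $i=1,2$, the pair $(\ov u_i,\lambda_i)$ satisfies \eqref{sub} and
\begin{gather}
\int_Q(d_i+\kappa\lambda_i+\nu\ov u_i)(v-\ov u_i)\ge0\qquad\forall\,v\in\mathcal C_i,\label{vii}\\
\ov u_i=\mathbb P_{[\underline u_i,\widehat u_i]}\big(-\nu^{-1}(d_i+\kappa\lambda_i)\big)\quad\text{a.e.\ in }Q.\notag
\end{gather}
For a.e.\ $t\in(0,T)$,
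\[
\ov u_1(t)=0\iff\|h(\ov\vp(t))\psi_1(t)\|_2\le\kappa,\qquad\ov u_2(t)=0\iff\|\psi_3(t)\|_2\le\kappa .
\]
Moreover, there is $\kappa_0$, depending only on the data other than $\kappa$, such that $\ov\bu=0$ whenever $\kappa\ge\kappa_0$.
\end{theorem}

\begin{proof}
Take $\bl=(\lambda_1,\lambda_2)$ from Theorem~\ref{T:opt}. Varying one component at a time, in the subgradient inequality and in \eqref{vi}, gives $\lambda_i\in\partial g_T(\ov u_i)$ and \eqref{vii}. Now apply Lemma~\ref{L:sparse} to each component. The last assertion follows from the two equivalences, because Lemma~\ref{L:adj} and {\bf(A2)} bound $\|\bd\|_\infty$ independently of $\ov\bu$ and $\kappa$.
\end{proof}

\subsection{Sparsity in space and full sparsity}

The proof of Lemma~\ref{L:sparse} uses only that $Q$ is a product of two finite measure spaces. We may therefore exchange the factors, or regard $Q$ as the product of itself with a point. Keep the other hypotheses of Theorem~\ref{T:sparse}. If $g_T(u)$ in \eqref{gT} is replaced by $\int_\Omega\|u(x,\cdot)\|_{L^2(0,T)}\,dx$, we obtain
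\[
\ov u_i(x,\cdot)=0\iff\|d_i(x,\cdot)\|_{L^2(0,T)}\le\kappa\qquad\text{for a.e.\ }x\in\Omega .
\]
If it is replaced by $\int_Q|u|$, we obtain
\[
\ov u_i(x,t)=0\iff|d_i(x,t)|\le\kappa\qquad\text{for a.e.\ }(x,t)\in Q .
\]
Since the uniform bound on $\bd$ holds in the supremum norm, locally optimal controls vanish for large $\kappa$ in these two cases as well.

\end{document}
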